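# Sharp step-size thresholds for gradient refinement in a Voronoi trust region

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The hybrid optimization scheme of Alimo, Beyhaghi and Bewley uses the Voronoi cell of the best datapoint as its trust region. This paper determines exactly how large a step size this safeguard can absorb. We study the steepest-descent form of the refinement, with a fixed step size γ, no grid, and inactive bounds. For objectives with an L-Lipschitz gradient, an O(ε⁻²) evaluation bound that is independent of the dimension holds if and only if γL < (1+√13)/2 ≈ 2.303. For convex objectives, it holds if and only if γL < (1+√21)/2 ≈ 2.791. Both constants exceed the limit 2 of ordinary gradient descent. Strictly above the first threshold, the method can need order ε⁻ⁿ evaluations in every sufficiently large dimension n. Strictly above the second, it can need exponentially many evaluations in n on strongly convex functions of bounded condition number.**

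## I. Introduction

Consider the search for an approximately stationary point of a smooth, expensive function,

$$\text{find } z\in\mathbb R^n \text{ with } \|\nabla f(z)\|\le\varepsilon, \tag{1}$$

where $f$ is bounded below and $\nabla f$ is Lipschitz with constant $L$.

Gradient descent with a fixed step size $\gamma$ solves (1) in $O(\varepsilon^{-2})$ evaluations, in any dimension, if $\gamma L<2$ [2]. Its worst case on this range has been analyzed exactly [5], and at $\gamma L=2$ it can cycle on a quadratic. Longer steps need a special schedule [6] or a safeguard. Classical trust-region methods adjust a radius by comparing the actual and predicted decrease, and they keep the $O(\varepsilon^{-2})$ bound for any bounded model Hessian [3], [4].

Alimo, Beyhaghi and Bewley [1] proposed a safeguard that has no radius and no ratio test. The local model is minimized over the Voronoi cell of the best point, so the datapoints themselves prevent the search from doubling back. They analyze convergence to KKT points, without a rate, and report improved scaling with dimension in experiments. Voronoi cells are also used for sampling in [7]. The trial points of the recent method [8] lie in the cell of the best point, but its complexity bound relies on a radius and a sufficient-decrease test.

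This paper determines how far the convergence result of [1] can be improved to a dimension-free rate, for the steepest-descent model without a grid. The cell extends the admissible range of $\gamma L$ from $2$ to

$$K_{\rm sm}=\frac{1+\sqrt{13}}2\quad\text{(general }f),\qquad K_{\rm cv}=\frac{1+\sqrt{21}}2\quad\text{(convex }f),$$

and no further. We know of no earlier threshold of this kind for the method. Our tools include the interpolation theorems of [9], [10]. Constructing hard functions by interpolating a prescribed trajectory is an established idea; see [3], [11].

Section II reviews the method, and Section III states the thresholds. Section IV proves the rate below them. Section V constructs the examples at and above them, and Section VI concludes.

## II. A brief review of Voronoi-based refinement

*Definition 1:* Let $S_k$ be a finite set of datapoints, and let $z_k$ minimize $f$ over $S_k$. The Voronoi cell of $z_k$ is

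$$V(z_k)=\{x\in\mathbb R^n:\ \|x-z_k\|\le\|x-w\|\ \ \forall w\in S_k\}.$$

---
**Algorithm 1** Voronoi refinement with step size $\gamma$.

0. Choose a finite set $S_0$, and let $z_0$ be its best point.
1. Stop if $\nabla f(z_k)=0$. Otherwise, let $x_k$ be the projection of $z_k-\gamma\nabla f(z_k)$ onto $V(z_k)$.
2. Evaluate $f(x_k)$, and set $S_{k+1}=S_k\cup\{x_k\}$.
3. If $f(x_k)<f(z_k)$, *accept*: $z_{k+1}=x_k$. Otherwise, *reject*: $z_{k+1}=z_k$. Repeat from step 1.
---

*Remark 1:* This is the local refinement of Algorithm 2 in [1], with model Hessian $I/\gamma$, without quantization, and with inactive bounds. We read the steepest-descent variant of [1] as the case $\gamma=1$. That algorithm refines locally whenever the predicted decrease exceeds $\eta(f(z_k)-f_0)$, where $f_0$ is the target value and $0<\eta\le1$.

For data $(z_i,u_i,f_i)$, define

$$Q^{\rm cv}_{ij}(K)=\|u_j-u_i\|^2+2K\,u_j^T(z_j-z_i),$$

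$$Q^{\rm sm}_{ij}(K)=\|u_j-u_i\|^2+2K(u_i+u_j)^T(z_j-z_i)-K^2\|z_j-z_i\|^2 .$$

*Lemma 1 ([9], [10]):* Given finitely many data, consider functions $f$ with $K$-Lipschitz gradient, $f(z_i)=f_i$ and $\nabla f(z_i)=-u_i$.

a. A convex such function exists if and only if $Q^{\rm cv}_{ij}(K)\le2K(f_i-f_j)$ for all $i,j$. In that case, one is the convex envelope of $\min_i\{f_i-u_i^T(x-z_i)+\frac K2\|x-z_i\|^2\}$.

b. Such a function exists if and only if $Q^{\rm sm}_{ij}(K)\le4K(f_i-f_j)$ for all $i,j$. It can be chosen with $\inf f\ge\min_i\{f_i-\|u_i\|^2/(2K)\}$.

Part b is part a applied to $f+\frac K2\|x\|^2$, with constant $2K$.

## III. The step-size thresholds

Let $\mathcal F_{\rm sm}$ be the class of functions, in any dimension, that are bounded below and have an $L$-Lipschitz gradient. Let $\mathcal F_{\rm cv}$ consist of its convex members.

*Theorem 1:* Let $(\mathcal F,K_*)$ be $(\mathcal F_{\rm sm},K_{\rm sm})$ or $(\mathcal F_{\rm cv},K_{\rm cv})$. If $\gamma L<K_*$, there is a constant $C$, depending only on $\gamma L$, such that Algorithm 1 satisfies

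$$\sum_{k\ge0}\|\nabla f(z_k)\|^2\le\frac C\gamma\,\big(f(z_0)-\inf f\big) \tag{2}$$

for every $f\in\mathcal F$ and every $S_0$. If $\gamma L\ge K_*$, then for some fixed $\varepsilon>0$ and fixed bound on $f(z_0)-\inf f$, the number of evaluations needed to solve (1) is unbounded over $\mathcal F$.

The sum includes rejected steps, so (2) gives $O(\varepsilon^{-2})$ evaluations. Suppose $f$ is also strongly convex with modulus $m$. Then (2) and $\|\nabla f\|^2\ge2m(f-\min f)$ show that the optimality gap halves every $\lceil C/(\gamma m)\rceil$ evaluations.

*Theorem 2:* Let $\gamma L>K_{\rm cv}$. There are constants $c,\kappa_0>0$, depending only on $\gamma L$, with the following property. For every large $n$, there are a $C^\infty$ function on $\mathbb R^n$ with $(L/\kappa_0)I\preceq\nabla^2f\preceq LI$, and a two-point set $S_0$, such that

$$f(z_k)-\min f\ge0.99\,\big(f(z_0)-\min f\big)\qquad\text{for all }k\le e^{cn}.$$

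*Theorem 3:* Let $\gamma L>K_{\rm sm}$, let $n\ge n_0(\gamma L)$, and let $0<\gamma\varepsilon\le1/100$. There are a $C^\infty$ function $f\in\mathcal F_{\rm sm}$ on $\mathbb R^n$ and a single initial point, with $f(z_0)-\inf f\le2\gamma\varepsilon^2$, such that

$$z_k\in(0,1)^n\quad\text{and}\quad\|\nabla f(z_k)\|>\varepsilon\qquad\text{for all }k\le(30\gamma\varepsilon)^{-n}.$$

The exponent $n$ cannot be increased. By Lemma 2 below, $x_k$ is at least $\|\nabla f(z_k)\|/L$ away from every earlier point. Thus at most $\lceil L\sqrt n/\varepsilon\rceil^n$ trial points fall in the unit cube before (1) is solved.

## IV. Analysis

This section proves (2). We show that steps with little decrease can occur consecutively only in runs whose total size is controlled by their first and last steps.

Replace $f$ by $\gamma f$, so that the step size is $1$ and the Lipschitz constant is $K=\gamma L$. Write

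$$u_k=-\nabla f(z_k),\quad d_k=x_k-z_k,\quad r_k=\|d_k\|,\quad s_k=r_k^2,\quad \delta_k=f(z_k)-f(z_{k+1}).$$

The optimality conditions of the projection give

$$\nu_k:=u_k-d_k=\sum_w\omega_w(w-z_k),\qquad\omega_w\ge0, \tag{3}$$

where the sum runs over the points $w\in S_k\setminus\{z_k\}$ with $\|w-x_k\|=r_k$. Define

$$\Lambda_k=\sum_w\omega_w,\qquad a_k=2\nu_k^Td_k=\sum_w\omega_w\|w-z_k\|^2 .$$

### A. Geometry of the steps

*Lemma 2:* Let $K\ge1$.

1. $\|\nu_k\|^2\le(K-1)a_k/2$ and $r_k\le\|u_k\|\le Kr_k$.
2. If step $k$ is rejected, then $f(z_k)-f(x_{k+1})\ge(3-K)\|u_k\|^2/4$.

*Proof:* For $w\in S_k$, the inequality $f(w)\ge f(z_k)$ and the descent lemma give

$$u_k^T(w-z_k)\le\tfrac K2\|w-z_k\|^2 .$$

Summing with weights $\omega_w$ gives $\|\nu_k\|^2+a_k/2\le Ka_k/2$.

The same inequality says that $z_k+u_k/K\in V(z_k)$; a like observation about quadratic envelopes appears in [8]. Hence $(u_k-d_k)^T(u_k/K-d_k)\le0$, that is,

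$$Ks_k\le(K+1)u_k^Td_k-\|u_k\|^2 . \tag{4}$$

By Cauchy–Schwarz, $(\|u_k\|-r_k)(\|u_k\|-Kr_k)\le0$. This establishes Property 1.

After a rejection, $u:=u_k=u_{k+1}$, and the new cell lies inside the old one. The projection inequality and the new datapoint give

$$\|u-d_{k+1}\|\ge\|d_k-d_{k+1}\|\ge\|d_{k+1}\|,$$

so $u^Td_{k+1}\le\|u\|^2/2$. By (4), the decrease is at least

$$u^Td_{k+1}-\tfrac K2s_{k+1}\ge\tfrac12\|u\|^2-\tfrac{K-1}2\,u^Td_{k+1}\ge\tfrac{3-K}4\|u\|^2 .\qquad\blacksquare$$

When step $k$ is accepted, define

$$e_k=d_k^Td_{k+1}+\frac{s_k}2,\qquad m_{k+1}=-\frac{\nu_{k+1}^Td_k}{s_k},\qquad\mu_{k+1}=\max(m_{k+1},0).$$

Let $\nu_{k+1}^\perp=\nu_{k+1}+m_{k+1}d_k$ be the part of $\nu_{k+1}$ orthogonal to $d_k$.

*Lemma 3:* Let step $k$ be accepted.

1. $e_k\ge0$ and $\nu_k^Td_{k+1}\le\Lambda_ke_k$.
2. $a_{k+1}\ge\Lambda_{k+1}s_k$ and $a_{k+1}\ge\mu_{k+1}s_k$.
3. If step $k-1$ was also accepted, then $r_{k-1}\|\nu_{k+1}^\perp\|\le2(a_{k+1}-m_{k+1}s_k)$.

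*Proof:* If $w\in S_k$ and $\|w-z_{k+1}\|=r_k$, then $x_{k+1}\in V(z_{k+1})$ gives $(w-z_{k+1})^Td_{k+1}\le s_k/2$. Equivalently, $(w-z_k)^Td_{k+1}\le e_k$. Taking $w=z_k$, and then summing over (3), proves Property 1.

For the rest, use (3) at step $k+1$, and put $y_w=w-z_{k+1}$. Since $z_{k+1}\in V(z_k)$, we have $\|y_w\|\ge r_k$. Thus $\|y_w\|^2\ge s_k$ and $\|y_w\|^2\ge-y_w^Td_k$. Summing proves Property 2.

Finally, put $b_w=w-z_k=y_w+d_k$. Either $b_w=0$ or $\|b_w\|\ge r_{k-1}$, so

$$2y_w^Tb_w=\|y_w\|^2+\|b_w\|^2-s_k\ge r_{k-1}\|b_w\| .$$

Property 3 follows from $\sum\omega_wy_w^Tb_w=a_{k+1}-m_{k+1}s_k$ and $\|\nu_{k+1}^\perp\|\le\sum\omega_w\|b_w\|$. ■

### B. Reducing the problem to runs of slow steps

Enlarging $K$ if necessary, assume $2\le K<K_*$. For an accepted step, let $Q_k$ denote $Q^{\rm sm}_{k,k+1}$ or $Q^{\rm cv}_{k,k+1}$, according to the class.

*Definition 2:* Fix a small $\tau>0$. An accepted step is *slow* if $\delta_k\le\tau s_k$, and *fast* otherwise.

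Take $\tau<1/20$. By Lemma 2, every rejected step is then followed by a fast one. For $\tau$ small enough, depending only on $K$, every slow step also satisfies

$$Q_k(K_*)\le-\tau s_k . \tag{5}$$

Indeed, in the general case, Lemma 1 gives $Q_k(K_*)/K_*\le4\delta_k-(K_*-K)s_k$. In the convex case, it gives

$$Q_k(K_*)/K_*\le2\delta_k-(1/K-1/K_*)\|u_{k+1}-u_k\|^2 .$$

There $\|u_{k+1}-u_k\|\ge r_k/2$, because $u_k^Td_k\ge s_k$ and $u_{k+1}^Td_k\le\delta_k\le s_k/2$.

**For the rest of Section IV, $K$ denotes the threshold $K_*$.** Lemma 2 remains valid with this larger constant.

Set $\kappa=2$ in the general case and $\kappa=1$ in the conv convex case. With $\zeta_k=u_{k+1}-u_k+Kd_k$, completing the square gives

$$Q_k=\|\zeta_k\|^2-\kappa K\big((K-2)s_k-a_k\big).$$

By (5) and Lemma 2, a slow step therefore has

$$\xi_k:=\frac{a_k}{s_k}\le K-2,\qquad\rho_k:=\frac{\|\nu_k+\zeta_k\|}{r_k}\le\sqrt{\frac{(K-1)\xi_k}2}+\sqrt{\kappa K(K-2-\xi_k)}. \tag{6}$$

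Cauchy–Schwarz gives $\rho_k^2\le(K-2)(\kappa K+\frac{K-1}2)$. This is less than $1.6$ in the general case and less than $2.92$ in the convex case.

Now $u_{k+1}=(\nu_k+\zeta_k)-(K-1)d_k$. Taking norms gives $\|u_{k+1}\|\ge0.03\,r_k$. Taking the inner product with $d_{k+1}$, and using $e_k\ge0$, gives

$$s_{k+1}+\tfrac12a_{k+1}\le\rho_kr_kr_{k+1}+\tfrac{K-1}2s_k . \tag{7}$$

Every step satisfies $\|u_{k+1}\|\le(1+K)\|u_k\|$. Across a slow step, $r_k$, $r_{k+1}$, $\|u_k\|$ and $\|u_{k+1}\|$ are thus all within constant factors of each other.

*Lemma 4:* If steps $i,\dots,j$ are slow, then $\sum_{k=i}^js_k\le C(s_i+s_j)$, where $C$ depends only on $\tau$.

This lemma, proved in the next two subsections, implies (2). Fast steps have $\|u_k\|^2\le K^2\delta_k/\tau$. A rejected step has the same gradient as the fast step after it. These two kinds of steps therefore contribute $O(f(z_0)-\inf f)$ to the sum.

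Within any finite horizon, Lemma 4 charges each maximal slow run to the steps immediately before and after it. At the two ends of the horizon, use $\|u_k\|^2\le2K(f(z_0)-\inf f)$ instead. This proves (2).

Both cases of Lemma 4 begin by substituting $u_k=d_k+\nu_k$, which gives

$$\begin{aligned}Q_k^{\rm cv}={}&s_{k+1}-(K-2)s_k+a_k+a_{k+1}-2(K-1)m_{k+1}s_k+\|\nu_{k+1}-\nu_k\|^2\\&+2\big[(K-1)e_k-\nu_k^Td_{k+1}\big],\\ Q_k^{\rm sm}={}&Q_k^{\rm cv}+Ka_k-K(K-2)s_k .\end{aligned} \tag{8}$$

By Lemma 3, the bracket is nonnegative whenever $\Lambda_k\le K-1$.

### C. Establishing Lemma 4 for general objectives

Here $(K-2)(K+1)=1$. For $i<k\le j$, (7) gives $s_k\le3s_{k-1}$, so

$$\Lambda_k\le a_k/s_{k-1}\le3(K-2)<K-1 .$$

Using $m_{k+1}s_k\le a_{k+1}$ in (8), we obtain

$$Q_k\ge s_{k+1}-s_k+(K+1)a_k-(2K-3)a_{k+1}\ge\Phi_{k+1}-\Phi_k,$$

where $\Phi_k=s_k-(2K-3)a_k$. By (5),

$$\tau\sum_{k=i+1}^js_k\le\Phi_{i+1}-\Phi_{j+1}=O(s_i+s_j).\qquad\blacksquare$$

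### D. Establishing Lemma 4 for convex objectives

Here $K^2-K=5$. Write

$$K=2+3\lambda,\qquad\lambda=\frac{\sqrt{21}-3}6=0.26376\ldots,\qquad3\lambda^2+3\lambda=1 .$$

In this case the extremal trajectory presses against its cell, with multiplier $\lambda$, and we use a nonlinear estimate. With $v_+=\max(v,0)$, define for $v\ge0$

$$g(v)=\lambda^2-\tfrac12(2\lambda-v)_+^2,\qquad\psi(v)=v^2-(v-\tfrac32\lambda)_+^2 .$$

The function $g$ is nondecreasing, and

$$vv'\ge g(v)+g(v')\qquad(v,v'\ge0). \tag{9}$$

To see this, truncate both variables at $2\lambda$. The difference of the two sides is then $\frac12(v+v'-2\lambda)^2$.

*Lemma 5:* Let $c_0=\frac53-\frac32\lambda^2$. For all $\mu\ge0$ and $t>0$,

$$t^2-3\lambda-(1+6\lambda)\mu+\mu^2+g(\mu)+\frac{\mu+\psi(\mu)}t+t\,g\!\left(\frac\mu{t^2}\right)\ge c_0(t-1). \tag{10}$$

*Proof:* Put $y=\mu-\lambda$, $\chi=\mu/t^2-\lambda$, $\alpha=1+3\lambda$ and $\beta=\lambda+2\lambda^2$. Let $h(v)=\frac12v^2-\frac12(v-\lambda)_+^2$, so that $h'(v)=\min(v,\lambda)$ and $g(\lambda+v)=\frac12\lambda^2+\lambda v-h(v)$. Multiplying the difference of the two sides of (10) by $t$ gives

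$$G=(t+\beta)(t-1)^2-\alpha y(t-1)+(t+1)y^2-(y-\tfrac\lambda2)_+^2-t\,h(y)-t^2h(\chi).$$

Note that $t^2\chi=y-\lambda(t^2-1)$.

*Case 1: $t\ge1$.* Use $h(v)\le v^2/2$ and $(y-\lambda/2)_+^2+h(y)\le y^2$. These give $G\ge P(t-1)^2-Ny(t-1)+Ry^2$, where

$$P=t+\beta-\frac{\lambda^2(t+1)^2}{2t^2},\qquad N=\alpha-\frac{\lambda(t+1)}{t^2},\qquad R=\frac{t+1}2-\frac1{2t^2}.$$

We have $P\ge t+\lambda$, $0<N\le t+\lambda$ and $R\ge t/2$. Hence $N^2\le4PR$, and $G\ge0$.

*Case 2: $t\le1$ and $\chi\le0$.* Here $-\lambda\le y\le\chi\le0$, so

$$G\ge(t+\beta)(1-t)^2-\alpha|y|(1-t)+y^2 .$$

For $t\ge1/2$, this is nonnegative because $4(t+\beta)>\alpha^2$. For $t\le1/2$, it decreases in $|y|\in[0,\lambda]$. At $|y|=\lambda$ it equals $t\,[t^2-(2-\beta)t+\frac23]$, which is positive because $(2-\beta)^2<8/3$.

*Case 3: $t\le1$ and $\chi\ge0$.* By Case 2, it suffices to show that $\partial G/\partial\mu\ge0$.

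If $y\ge0$, then $2(y-\lambda/2)_++h'(y)\le2y$, so

$$\partial G/\partial\mu\ge\alpha(1-t)+2ty-\min(\chi,\lambda).$$

For $t\le0.85$, the first term exceeds $\lambda$. For $t\ge0.85$, we have $\chi\le1.39y+0.74(1-t)$. The derivative is nonnegative in both ranges.

If $y<0$, then

$$\partial G/\partial\mu=(1-t)\big[\alpha-\lambda(2+t)(1+t)\big]+(2+t)t^2\chi-\min(\chi,\lambda).$$

This is nonnegative if $(2+t)t^2\ge1$, because $\alpha>6\lambda$. Otherwise $t<0.62$, and the last two terms sum to at least $-\lambda(1-2t^2)$. The derivative is then at least $(1-t)(1-4\lambda t)>0$. ■

*Proof of Lemma 4, convex case:* Runs with $j<i+3$ are covered by the comparability of adjacent steps, so assume $j\ge i+3$.

*Step 1: bounding the multipliers.* Call $k\in\{i+1,\dots,j\}$ *tame* if $a_k\le(K-1)s_{k-1}$. For tame $k$, the bracket in (8) is nonnegative. Also $\|\nu_{k+1}-\nu_k\|^2\ge\mu_{k+1}^2s_k$, by taking components along $d_k$. Therefore

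$$s_{k+1}+a_{k+1}\le\big[K-2+2(K-1)\mu_{k+1}-\mu_{k+1}^2\big]s_k\le4s_k . \tag{11}$$

If $k<j$, then (6) gives $a_{k+1}\le\frac{4(K-2)}{K-1}s_k<(K-1)s_k$, so $k+1$ is tame. Moreover, (11) and $a_{k+1}\ge\mu_{k+1}s_k$ give

$$s_{k+1}\le\big[K-2+(K-\tfrac32)^2\big]s_k<2.5\,s_k . \tag{12}$$

If $k$ is not tame, then (7) gives $s_k\le\rho_{k-1}^2s_{k-1}$. Hence

$$\xi_k>(K-1)/\rho_{k-1}^2>0.613 .$$

The bound on $\rho_k$ in (6) is decreasing for $\xi_k\ge0.613$, and so $\rho_k^2<2.1$. If $k+1\le j$ were also not tame, the same argument would give $\xi_{k+1}>(K-1)/2.1>K-2$, contrary to (6). Thus every $k$ with $i+2\le k\le j$ is tame.

*Step 2: estimating one step.* Fix such a $k$, and put $\theta=\min(\mu_k,\frac32\lambda)$. Decomposing $\nu_{k+1}$ along $d_k$ gives

$$\|\nu_{k+1}-\nu_k\|^2\ge m_{k+1}^2s_k+m_{k+1}a_k+\big(\|\nu_k\|-\|\nu^\perp_{k+1}\|\big)^2 .$$

By $\|\nu_k\|\ge\mu_kr_{k-1}$ and Property 3 of Lemma 3, the last square is at least

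$$2\theta r_{k-1}\big(\|\nu_k\|-\|\nu^\perp_{k+1}\|\big)-\theta^2s_{k-1}\ge\psi(\mu_k)s_{k-1}-6\lambda(a_{k+1}-m_{k+1}s_k).$$

Substitution in (8) gives

$$Q_k\ge s_{k+1}-3\lambda s_k+a_k-(6\lambda-1)a_{k+1}+(m_{k+1}^2-2m_{k+1})s_k+m_{k+1}a_k+\psi(\mu_k)s_{k-1}.$$

Since $a_k\le s_k$, this remains true with $m_{k+1}$ replaced by $\mu_{k+1}$. Apply (9) to $\mu_{k+1}\xi_k$ and divide by $r_k$. The result is $Q_k/r_k\ge A_k+B_k$, where

$$A_k=\frac{a_k+\psi(\mu_k)s_{k-1}}{r_k}+r_k\,g(\xi_k),$$

$$B_k=\frac{s_{k+1}-(6\lambda-1)a_{k+1}}{r_k}+r_k\big[\mu_{k+1}^2-2\mu_{k+1}+g(\mu_{k+1})-3\lambda\big].$$

*Step 3: summing.* For $i+3\le k\le j$, (12) gives $t:=r_k/r_{k-1}<1/(6\lambda-1)$. With the other quantities fixed, $B_{k-1}+A_k$ is therefore nondecreasing in $a_k$. Replace $a_k$ by its lower bound $\mu_ks_{k-1}$. What remains is $r_{k-1}$ times the left side of (10), so

$$B_{k-1}+A_k\ge c_0(r_k-r_{k-1}).$$

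By (5),

$$\tau\sum_{k=i+2}^jr_k\le-A_{i+2}-B_j+c_0(r_{i+2}-r_j)\le C'(r_i+r_j).$$

The lemma follows from $\sum s_k\le(\sum r_k)^2$. ■

## V. Results at and above the thresholds

Again take step size $1$ and $K=\gamma L$. All the examples use the gradient data

$$u_k=(z_{k+1}-z_k)+\omega(z_{k-1}-z_k), \tag{13}$$

with $\omega=0$ in the general case and $\omega=\lambda$ in the convex case. The initial set is $\{z_0\}$ or $\{z_{-1},z_0\}$, respectively.

Suppose that the values $f_k$ strictly decrease, and that

$$\|z_{k+1}-z_k\|\le\|z_{k+1}-z_j\|\quad(j<k),\qquad\text{with equality for }j=k-1\text{ if }\omega>0. \tag{14}$$

Then $x_k=z_{k+1}$ satisfies the optimality conditions (3). Algorithm 1 thus follows the sequence on any function that interpolates the data.

### A. The extremal trajectory

*Proof of the second part of Theorem 1:* Take $z_k=v_k/\sqrt2$, where the $v_k$ form an arbitrarily long, finite orthonormal sequence. All pairwise distances equal $1$, so (14) holds. Direct computation gives Table I.

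**TABLE I:** Interpolation quantities on the regular simplex.

| Pair | $Q^{\rm sm}_{ij}(K)$, with $\omega=0$ | $Q^{\rm cv}_{ij}(K)$, with $\omega=\lambda$ |
|---|---|---|
| $j=i+1$ | $3+K-K^2$ | $(1+2\lambda)(K_{\rm cv}-K)$ |
| $j=i-1$ | $3-K-K^2$ | $4+\lambda-(2+\lambda)K$ |
| other $j\ne i$ | $2-K^2$ | at most $\frac83-(1+\lambda)K$ |

At $K=K_*$, the first row vanishes and the other rows are negative. Let the $f_k$ decrease strictly, within a sufficiently short interval around $0.3$. This only helps the inequality in the first row, so Lemma 1 applies.

In the general case, $\|u_k\|=1$, and Lemma 1b gives $f(z_0)-\inf f<0.3$.

In the convex case, $\|u_k\|^2=4/3$. Add the origin as an interpolation point, with zero value and zero gradient. The two additional inequalities, $\frac43<0.6K$ and $\frac43-(1+\lambda)K<-0.6K$, both hold. Hence $\min f=0$.

In both cases the initial gap is bounded, and the gradient norm stays at least $1$ for arbitrarily many steps. The same functions serve for every $K\ge K_*$. ■

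For $K>K_*$, fix $K'\in(K_*,K)$. At $K'$, all these inequalities are strict, with a margin independent of the number of points. We use this margin to reduce the dimension.

It also gives $C^\infty$ examples. Mollify the interpolant, and restore the finitely many prescribed values and gradients with smooth bumps of fixed, disjoint supports. The $C^2$ norms of these bumps tend to zero with the mollification radius.

### B. An exponentially long convex trajectory

*Proof of Theorem 2:* Fix a small $\sigma>0$. Choose unit vectors $v_k\in\mathbb R^n$ successively, each orthogonal to the preceding four, with $|v_k^Tv_j|\le\sigma^2$ for all $j<k$.

A uniform choice in that orthogonal complement violates any one of these inequalities with probability at most $2e^{-(n-4)\sigma^4/2}$, by the spherical cap bound [12, Lemma 2.2]. The sequence can therefore be continued for $e^{cn}+O(1)$ terms, with $c=\sigma^4/4$ and $n$ large. Put

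$$z_k=\frac1{\sqrt2}\Big(v_k+\frac\sigma{1+\sigma}v_{k-1}+\sigma v_{k-2}\Big).$$

These points have equal norms. Their inner products equal $\sigma/2$ at index distances $1$ and $2$, and are $O(\sigma^2)$ at larger distances. Thus (14) holds.

The interpolation quantities differ from those in Section V-A by $O(\sigma)$, uniformly over all pairs, including pairs with the origin. With values near $0.3$ as before, the inequalities at $K'$ keep a uniform margin.

All the points and gradients are bounded. The inequalities therefore survive subtraction of $\frac m2\|x\|^2$ from the data, for some $0<m<K-K'$ depending only on $K$. Interpolate by Lemma 1a, add this quadratic back, and smooth.

The resulting function satisfies $\frac m2I\preceq\nabla^2f\preceq KI$ and has minimum value $0$. Its values along the trajectory are as close to $0.3$ as desired. ■

### C. A trajectory that fills a cube

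*Proof of Theorem 3:* Fix a small $\sigma>0$, and put $T=\lceil10/\sigma^2\rceil$ and $M=2T+3$. Take $M$ disjoint sets of $\lfloor n/M\rfloor$ coordinates. Let $v_k$ be their normalized indicator vectors, indexed modulo $M$, and put

$$p_k=(v_k+\sigma v_{k-1})/\sqrt2 .$$

Choose $n_0$ so that $20\|p_k\|_\infty\le\sigma^2$ for $n\ge n_0$.

Let $J=\lceil1/(30\gamma\varepsilon)\rceil$. Take a Hamiltonian path along the edges of the grid $\{0,10,\dots,10J\}^n$, and let $c_k$ be the point at arclength $10k/T$ on it. Set $z_k=p_k+c_k$. This sequence has more than $J^n+2$ terms.

If $|i-j|\le2T$, then $\|c_i-c_j\|_1\le20$. Hence $|p_k^T(c_i-c_j)|\le\sigma^2$ for every $k$. Also $\|c_{k+1}-c_k\|\le\sigma^2$. It follows that

$$\|z_{k+1}-z_k\|^2=1-\sigma+O(\sigma^2),\qquad\|z_i-z_j\|^2\ge1-O(\sigma^2)\quad(2\le|i-j|\le2T).$$

For $|i-j|\le2T$, we likewise have $u_k^T(c_i-c_j)=O(\sigma^2)$. Thus $Q_{ij}^{\rm sm}(K')$ exceeds its value in Table I by at most $O(\sigma)$.

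If $|i-j|>2T$, then $c_i$ and $c_j$ lie on disjoint grid edges, so $\|z_i-z_j\|\ge8$. Since $\|u_k\|\le1.1$, we get $Q_{ij}^{\rm sm}(K')<-1$.

For small $\sigma$, then, (14) holds and every $Q^{\rm sm}_{ij}(K')$ with $i\ne j$ is negative. Choose strictly decreasing, nearly equal values, apply Lemma 1b, and smooth. This gives $\|u_k\|>0.9$ and $f(z_0)-\inf f<0.3$.

The points lie in a cube of side $10J+2$. Scale lengths by $2\gamma\varepsilon$ and values by its square, which preserves $K$. The cube now has side less than $1$. Translating it into $(0,1)^n$ and dividing the function by $\gamma$ completes the proof. ■

### D. Scope of the examples

*Remark 2:* The examples of Theorems 2 and 3 also apply to the full hybrid scheme of [1] with model Hessian $I/\gamma$, even when $f_0=\inf f$. Before scaling, the predicted decrease is close to $(1+\omega)/2$, while the gap is at most about $0.3$. Local refinement is therefore selected for every $\eta\le1$.

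Each trajectory is finite and strictly descending, and the projections depend continuously on the distinct datapoints. Hence, in a box containing the trajectory in its interior, the scheme follows it arbitrarily closely once the initial grid is sufficiently fine.

*Remark 3:* The gain over $2$ does not extend to arbitrary bounded model Hessians $H_k\succeq I$. Let $K>2$ and $f=\frac K2\|x\|^2$. Multiply the points of Section V-B by strictly decreasing factors close to $1$, which preserves the inequalities in (14).

With $u_k=-Kz_k$ and $d_k=z_{k+1}-z_k$, the quantity $(u_k-d_k)^Td_k$ is close to $(K/2-1)s_k>0$. The matrices

$$H_k=I+\frac{(u_k-d_k)(u_k-d_k)^T}{(u_k-d_k)^Td_k}$$

are uniformly bounded and satisfy $H_kd_k=u_k$. They therefore generate this exponentially long trajectory.

## VI. Conclusions

For steepest-descent refinement with a fixed step size, no grid and inactive bounds, the protection given by a Voronoi trust region has an exact limit:

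- For general smooth objectives, the evaluation bound is dimension-free precisely when $\gamma L<(1+\sqrt{13})/2$. Strictly above this value, in large dimension, the worst-case exponent of $1/\varepsilon$ on a cube is $n$.
- For convex objectives, the threshold is $(1+\sqrt{21})/2$. Below it, strong convexity gives a dimension-free linear rate. Strictly above it, closing one percent of the gap can take exponentially many evaluations.

Both thresholds come from a walk through the vertices of a regular simplex, along which every step is accepted. We have not determined the corresponding behavior for the particular matrices generated by BFGS, and the upper bound (2) is not claimed for a coarse grid or for active bounds.

## References

[1] Alimo, S. R., Beyhaghi, P., & Bewley, T. R. (2017). Optimization combining derivative-free global exploration with derivative-based local refinement. 56th IEEE Conference on Decision and Control.

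[2] Nesterov, Y. (2004). Introductory Lectures on Convex Optimization. Kluwer.

[3] Cartis, C., Gould, N. I. M., & Toint, Ph. L. (2022). Evaluation Complexity of Algorithms for Nonconvex Optimization. SIAM.

[4] Rieussec, J., & Bastin, F. (2026). Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202.

[5] Rotaru, T., Glineur, F., & Patrinos, P. (2024). Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv preprint.

[6] Altschuler, J. M., & Parrilo, P. A. (2024). Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. Mathematical Programming.

[7] Kim, B., Lee, K., Lim, S., Kaelbling, L. P., & Lozano-Pérez, T. (2020). Monte Carlo tree search in continuous spaces using Voronoi optimistic optimization with regret bounds. AAAI Conference on Artificial Intelligence.

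[8] Demirci, F., Sabug, L., Jr., Fasel, U., & Kerrigan, E. C. (2026). Quadratic envelope search for evaluation-efficient derivative-free optimization. arXiv:2611.38216.

[9] Taylor, A. B., Hendrickx, J. M., & Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 161, 307–345.

[10] Azagra, D., Le Gruyer, E., & Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis, 274, 3003–3032.

[11] Goujaud, B., Dieuleveut, A., & Taylor, A. (2023). Counter-examples in first-order optimization: a constructive approach. IEEE Control Systems Letters, 7.

[12] Ball, K. (1997). An elementary introduction to modern convex geometry. In Flavors of Geometry, MSRI Publications 31, 1–58.
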